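# RANDOMIZED JACKKNIFE CONFIDENCE LIMITS OF OPTIMAL ORDER FOR FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric statistic of a simple random sample of size $n$ is known only through its values on the $n$-subsets of $n+k$ observations. For every $k\ge2$ we construct a randomized one-sided confidence limit for its expectation with coverage error $O(n^{-k})$. The limit differs from the usual normal one by at most a prescribed fraction of the jackknife standard error. We assume a sampling fraction bounded away from one and bounds on sufficiently many moments of finite differences, but no Cramér type condition. At levels above $1/2$, no limit lying within a bounded number of standard errors above the estimate has a uniformly smaller order of error. For $k=1$, equivariant limits with bounded critical values cannot improve on $n^{-1/2}$.

## 1. Introduction

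Let $\mathcal X$ be a population of $N$ units and let $(X_1,\dots,X_N)$ be a random permutation of it. A real function $\varphi$ of the $n$-subsets of $\mathcal X$ defines the symmetric statistic $T=\varphi(\{X_1,\dots,X_n\})$. Put $\theta=\mathbf E\,T$ and $\sigma_T^2=\mathbf{Var}\,T$.

We study confidence limits for $\theta$ when $\varphi$ can be evaluated on $n$-sets of observed units and nowhere else. With $n$ observations there is only one such set. We therefore observe
$$\mathbb X=\{X_1,\dots,X_m\},\qquad m=n+k,$$
and the data are the delete-$k$ jackknife values $\varphi(S)$, $S\subset\mathbb X$, $|S|=n$. A possibly randomized function $\hat\theta$ of $\mathbb X$ and these values will be called a *$k$-limit*. We ask how close to a nominal level $\gamma$ the probability $\mathbf P\{\theta\le\hat\theta\}$ can be made.

The operation $D^i$ subtracts from a random variable its value after $X_i$ and $X_{n+i}$ are interchanged. Write $\mathbb D_j=D^1\cdots D^j$, $p=m/N$, $q=1-p$, and, for $1\le j\le k$,
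$$\overline T=\mathbf E(T\mid\mathbb X),\qquad \hat g_j(x_1,\dots,x_j)=\mathbf E(\mathbb D_jT\mid \mathbb X,\,X_1=x_1,\dots,X_j=x_j),$$
$$\hat\sigma^2=q\sum_{x\in\mathbb X}\hat g_1^2(x).$$
We set $\hat g_j=0$ when two arguments coincide. These quantities are computable from the data, and $\hat\sigma^2$ is a jackknife variance estimator with finite population correction. The normal approximation suggests the limit $\overline T+\hat\sigma z_\gamma$, where $\Phi(z_\gamma)=\gamma$.

This model of observation, with $k=2$, is that of Putter and van Zwet [17] for independent observations and of Bloznelis [5] for finite populations. They estimate the coefficients of the one-term Edgeworth expansion by the jackknife. Under a non-lattice condition they approximate the distribution function with an error $o_P(n^{-1/2})$. For Studentized finite population statistics see [6], and for second order accurate bootstrap limits for totals see [19].

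It is difficult to go much further along this route. Under Cramér's condition the Edgeworth expansion of a general symmetric statistic has remainder $O(n^{-1})$, see [3], [8]. The remainder $o(n^{-1})$ can fail [3], and was proved for independent observations under an additional condition on the quadratic part [9].

Higher orders are classical for means and smooth functionals of independent observations, under smoothness assumptions on the distribution. See Welch [20], Hall [10], Withers [21], Abramovitch and Singh [1], and Beran [4]. In the analytic versions of this method, a one-sided coverage error $O(n^{-k/2})$ is obtained from derivatives up to order $k$. Since $n+k$ observations give access to differences up to order $k$ only, one would expect the rate $n^{-k/2}$ in our problem.

We show that, for $k\ge2$, the rate is $n^{-k}$, provided that the critical value may be slightly randomized and the differences of $T$ satisfy the moment bounds (2.1). In particular, the $n+2$ observations used in [5] and [17] suffice for a coverage error $O(n^{-2})$. We also prove a matching lower bound for limits with bounded nonnegative critical values, and show that the case $k=1$ is exceptional.

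Section 2 contains the statements and describes the limit. The proofs are in Section 3.

## 2. Results

Fix $p_0<1$ and assume throughout that $n\le p_0N$ and $n+k\le N$. For an integer $r\ge2$ and $M>0$, let $\mathcal T(r,M)$ be the class of functions $\varphi$ with $\sigma_T>0$ and
$$\big(\mathbf E\,|\mathbb D_jT|^r\big)^{1/r}\le M\sigma_T\,n^{1/2-j},\qquad 1\le j\le r.\tag{2.1}$$
These are the usual orders of the differences. They hold, for example, for $U$-statistics of fixed degree with a non-degenerate linear part and a kernel with bounded $r$-th moment. Lattice statistics are not excluded. The coverage error of a $k$-limit is
$$\Delta(\hat\theta)=\sup_{\varphi\in\mathcal T(r,M)}\big|\mathbf P\{\theta\le\hat\theta\}-\gamma\big|.$$
A $k$-limit $\hat\theta=\overline T+\hat\sigma\zeta$ is called *equivariant* if the conditional law of $\zeta$, given the data, does not change when $\varphi$ is replaced by $a+b\varphi$, $b>0$.

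### 2.1. Upper bound

**Theorem 2.1.** *Let $k\ge2$. There exists $r=r(k)$ with the following property. For every $\gamma\in(0,1)$ and $\delta>0$ there are equivariant randomized $k$-limits*
$$\hat\theta=\overline T+\hat\sigma\zeta,\qquad|\zeta-z_\gamma|\le\delta,$$
*such that, for every $M$,*
$$\Delta(\hat\theta)\le Cn^{-k},\qquad n\ge n_0.\tag{2.2}$$
*Here $C$ and $n_0$ depend only on $k,\gamma,\delta,p_0$, and $M$.*

**Corollary 2.1.** *Theorem 2.1 also holds, with $q=1$, for symmetric statistics of independent identically distributed observations satisfying (2.1).*

Taking the limits of levels $1-\gamma$ and $\gamma>1/2$, with $\delta<z_\gamma$, gives an equal-tailed interval with the same order of error.

Theorem 2.1 needs many more moments than the results of [5] and [17]. It also concerns coverage, whereas they estimate the distribution function. For uniform coverage bounds under few moments see [11]. Randomization as a remedy for lattice effects goes back to Stevens [18]; see also [15]. Our construction is a finite algorithm, but we make no claim about the size of $C$.

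### 2.2. Lower bounds

Some restriction on $\hat\theta$ is needed, since a random choice between $+\infty$ and $-\infty$ has exact coverage.

**Theorem 2.2.** *Let $k\ge1$, $r\ge2$, $1/2<\gamma<1$, and $B>0$. There exist $M$, $n_0$, and $c>0$, depending only on these numbers and $p_0$, such that every $k$-limit with $\overline T\le\hat\theta\le\overline T+B\hat\sigma$ satisfies*
$$\Delta(\hat\theta)\ge c\,n^{-k},\qquad n\ge n_0.$$

The limits of Theorem 2.1 are of this kind when $\delta\le z_\gamma$. Hence $n^{-k}$ is the minimax order for $k\ge2$ and large $M$. The next result shows that Theorem 2.1 fails for $k=1$.

**Theorem 2.3.** *Let $r\ge2$, $0<\gamma<1$, and $B>0$. There exist $M$, $n_0$, and $c>0$, depending only on $r$, $B$, and $p_0$, such that every equivariant $1$-limit with $|\zeta|\le B$ satisfies $\Delta(\hat\theta)\ge c\,n^{-1/2}$ for $n\ge n_0$.*

### 2.3. The form of the critical value

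A *diagram* $H$ consists of a finite set of vertices and a finite family $E(H)$ of non-empty sets of vertices, called edges. Edges may be repeated, and every vertex lies in some edge. The empty diagram is allowed. Write $|H|$ for the number of vertices and $d_a$ for the number of edges containing $a$. The *weight* of $H$ is
$$w(H)=\sum_a(d_a-1)+\sum_{e}\max\{|e|-2,0\}.$$
A diagram is *proper* if all its edges have at least two vertices. A proper diagram of weight less than $2k$ is *visible* if all its degrees are at most $k$, and *hidden* otherwise.

Given labels $x=(x_e)_{e\in E(H)}$, write $x(a)=(x_e)_{e\ni a}$. For visible $H$ put
$$Y_H=\sum_{x\in\mathbb X^{E(H)}}\prod_a\hat g_{d_a}(x(a)).$$
A single edge with three vertices gives $\sum\hat g_1^3(x)$. A path with three vertices gives $\sum\hat g_1(x)\hat g_2(x,y)\hat g_1(y)$. These are sums of the two types used in [5].

In Theorem 2.1 the variable $-\zeta$ is drawn from a distribution function
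$$\hat\Psi(t)=\Psi(t)+\lambda\sum_\nu c_\nu\,u_\nu(t)\,\hat\sigma^{-|H_\nu|}\,Y_{H_\nu}.\tag{2.3}$$
Here $\Psi$ is a fixed smooth distribution function concentrated near $-z_\gamma$, and the $u_\nu$ are fixed smooth functions supported there. The sum is finite, the $H_\nu$ are visible, and the bounded numbers $c_\nu$ do not depend on $\varphi$. The factor $\lambda$ ensures monotonicity and equals one with high probability.

The reason for the rate $n^{-k}$ is as follows. A diagram of weight $w$ contributes $O(n^{-w/2})$ to the coverage probability. If each contribution is removed by means of its sample analogue, one has to stop at the star with $k+1$ leaves, which is hidden and has weight $k$. But a term of (2.3) in which $u_\nu$ has Gaussian mean zero acts through the correlation between $\overline T$ and $Y_{H_\nu}$, and this correlation involves kernels of higher order. Lemma 3.2 shows that such terms reach every hidden diagram. What remains out of reach is a pair of vertices joined by $k+1$ edges. It has weight $2k$ and is the source of Theorem 2.2.

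## 3. Proofs

Write $[x]_j=x(x-1)\cdots(x-j+1)$ and $\varepsilon=n^{-1/2}$, and let $\xi$ be standard normal. All $O$-bounds are uniform in $N\ge n/p_0$ and $\varphi\in\mathcal T(r,M)$, for large $n$. The notation $\|Z\|=O(a)$ means that every fixed $L^s$ norm of $Z$ is $O(a)$, once $r$ is large enough. Only finitely many such norms are used, and their orders depend on $k$ only.

A *combination* is a finite linear combination of a fixed list of terms, with bounded coefficients that may depend on $n$ and $N$ but not on $\varphi$.

Subsection 3.1 fixes notation and states three lemmas. The theorems are proved in Subsection 3.2 and the lemmas in Subsection 3.3.

### 3.1. Hoeffding's decomposition and diagrams

We use the decomposition
$$\varphi(S)=\theta+\sum_{j\ge1}U_j(S),\qquad U_j(S)=\sum_{B\subset S,\ |B|=j}g_j(B).$$
Regard $g_j$ as a symmetric function on $\mathcal X^j$ that vanishes when two arguments coincide. Then $\sum_{x\in\mathcal X}g_j(x,x_2,\dots,x_j)=0$, and the $U_j$ are uncorrelated. By Lemma 2 of [7],
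$$\mathbf E\,U_1^2=\frac{n(N-n)}{N-1}\,\mathbf E\,g_1^2(X_1),\qquad \sum_{l\ge j}\mathbf E\,U_l^2\le n^j\,\mathbf E(\mathbb D_jT)^2,\tag{3.1}$$
$$\mathbf E(\mathbb D_iU_j)^2=2^i\,\frac{[j]_i\,[N-j+1]_i}{[n]_i\,[N-n]_i}\,\mathbf E\,U_j^2.\tag{3.2}$$
By (2.1) and (3.1), $pq\sum_{x\in\mathcal X}g_1^2(x)=\sigma_T^2(1+O(n^{-1}))$. The limit of Theorem 2.1 will be equivariant. In its proof, and in the lemmas, we may therefore assume that
$$\theta=0,\qquad pq\sum_{x\in\mathcal X}g_1^2(x)=1.\tag{3.3}$$

Let $V\subset\mathcal X$, $|V|\ge n+j$, and let $x\in V^j$ have distinct entries. Condition on $\{X_1,\dots,X_{|V|}\}=V$ and $(X_1,\dots,X_j)=x$. The operation $\mathbb D_j$ annihilates every term of the decomposition that does not involve all of $X_1,\dots,X_j$. Hence the conditional expectation of $\mathbb D_jT$ equals
$$\sum_{I\subset\{1,\dots,j\}}\ \sum_{l\ge0}\frac{(-1)^{|I|}\,[n-j]_l}{l!\,[\,|V|-j\,]_{l+|I|}}\sum_{y\in(V\setminus x)^{l+|I|}}g_{j+l}\big((x_i)_{i\notin I},\,y\big).\tag{3.4}$$
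For $V=\mathcal X$, summation of a variable over $V\setminus x$ is minus summation over the entries of $x$. Then only $l=0$ contributes, and (3.4) equals $g_j(x)\sum_I\binom{N-j}{|I|}^{-1}$. The last sum is at least one, so Jensen's inequality gives
$$\|g_j(X_1,\dots,X_j)\|=O(n^{1/2-j}).\tag{3.5}$$

Let $K=K(k)$ be a large integer, specified at the end of the proof of Theorem 2.1. Until then we truncate the decomposition, that is, we put $g_j=0$ for $j>K$. For an arbitrary $V\subset\mathcal X$ and $x\in V^j$ define
$$F(V)=\sum_{l\ge1}\frac1{l!}\sum_{y\in V^l}g_l(y),\qquad \nabla_xF(V)=\sum_{l\ge0}\frac1{l!}\sum_{y\in V^l}g_{j+l}(x,y).$$
Thus $\varphi=F$ on $n$-sets. For a diagram $H$ put
$$Z_H(V)=\sum_{x\in V^{E(H)}}\prod_ag_{d_a}(x(a)),\qquad J_H(V)=\sum_{x\in V^{E(H)}}\prod_a\nabla_{x(a)}F(V),$$
$$y_H=p^{|E(H)|}Z_H(\mathcal X),\qquad Q(V)=q\sum_{x\in V}(\nabla_xF(V))^2,\qquad L=\sum_{x\in\mathbb X}g_1(x).$$
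The quantities $Z_H$, $J_H$, $Y_H$, and $y_H$ are multiplicative over disjoint unions. If $H$ is not proper, then $y_H=0$. For a single two-point edge, $y_H=1/q$ by (3.3). A combination of the $y_H$ will be called a *parameter*.

Let $\mathbb V$ be a Bernoulli sample, containing each unit independently with probability $p$. For a polynomial $P(t,v)$ write
$$\langle P,H\rangle=\mathbf E\,P\big(F(\mathbb V),Q(\mathbb V)\big)J_H(\mathbb V).$$

**Lemma 3.1.**

*(a) We have $y_H=O(\varepsilon^{w(H)})$, and both $\|Z_H(\mathbb X)\|$ and $\|Z_H(\mathbb V)\|$ are $O(\varepsilon^{w(H)})$. The quantity $n\big(\mathbf E\,Z_H(\mathbb X)-\mathbf E\,Z_H(\mathbb V)\big)$ is a parameter.*

*(b) The differences $J_H-Z_H$ and $F(\mathbb X)-L$ are combinations of sums $Z_\Gamma$ with $w(\Gamma)>w(H)$ and $w(\Gamma)>0$, respectively. For proper $H$, the difference $\mathbf E\,J_H(\mathbb V)-y_H$ is a combination of $y_\Gamma$ with $w(\Gamma)>w(H)$.*

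*(c) For visible $H$, both $n(Y_H-J_H(\mathbb X))$ and $n(\overline T-F(\mathbb X))$ are combinations of sums $Z_\Gamma(\mathbb X)$. Moreover, $\|\overline T-L\|+\|\hat\sigma^2-1\|=O(\varepsilon)$.*

The next lemma is the main step. It eliminates the hidden diagrams.

**Lemma 3.2.** *Let $k\ge2$ and let $\Gamma$ be proper. There are differential operators $\mathcal D_{\Gamma,H}$ and $\mathcal D_H$ such that, for every fixed polynomial $P$,*
$$\langle P,\Gamma\rangle=\sum_H\langle\mathcal D_{\Gamma,H}P,H\rangle+O(n^{-k}),\tag{3.6}$$
$$\langle tP-v\,\partial_tP,\emptyset\rangle=\sum_H\langle\mathcal D_HP,H\rangle+O(n^{-k}).\tag{3.7}$$
*The sums run over finitely many visible diagrams, which in (3.7) have positive weight. The operators are combinations of $t^\alpha\partial_t^\beta\partial_v^l$, where $\alpha-\beta-2l$ equals $|\Gamma|-|H|$ in (3.6) and $1-|H|$ in (3.7).*

Let $\mathcal F$ be the class of functions $f(t,v)=v^{-s/2}u(t/\sqrt v)$, where $s$ is an integer and $u$ is smooth. We require $u$ and all its derivatives to be $O((1+|t|)^d)$ for a single exponent $d$. Put
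$$\mu_{ij}(f)=\mathbf E\,(\partial_t^i\partial_v^jf)(\xi,1).$$
A polynomial $P$ *matches $f$ to order $h$* if $\mu_{ij}(P)=\mu_{ij}(f)$ for $i,j\le h$. One such polynomial is $\sum_{i,j\le h}\mu_{ij}(f)\,\mathrm{He}_i(t)(v-1)^j/(i!\,j!)$, where $\mathrm{He}_i$ are the Hermite polynomials. By Gaussian integration by parts, applying $\partial_t$, $\partial_v$, or multiplication by $t$ or $v$ to both functions lowers the order of matching by at most one.

Let $\mathbf E'$ denote expectation restricted to the event $|\hat\sigma^2-1|\le1/2$.

**Lemma 3.3.** *Let $f\in\mathcal F$ and let $H$ be visible. There is $h$, depending only on $k$, $H$, and the exponent $d$, such that*
$$\mathbf E'f(\overline T,\hat\sigma^2)\,Y_H=\mathbf E\,P(\overline T,\hat\sigma^2)\,Y_H+O(n^{-k})$$
*for every fixed polynomial $P$ that matches $f$ to order $h$.*

### 3.2. Proofs of the theorems

*Proof of Theorem 2.1.* Write $A\equiv A'$ if $A-A'=n^{-1}y+O(n^{-k})$ for a parameter $y$. By Lemma 3.3 and Lemma 3.1,
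$$\mathbf E'f(\overline T,\hat\sigma^2)\,Y_H\equiv\langle P,H\rangle\tag{3.8}$$
whenever $H$ is visible and $P$ matches $f$ to a sufficiently high order. Let $\mathcal S$ be the class of combinations of the statistics
$$u(\overline T/\hat\sigma)\,\hat\sigma^{-|H|}\,Y_H,$$
with $H$ visible and $u$ as in the definition of $\mathcal F$.

*Step 1. For every parameter $y$ there is $S\in\mathcal S$ with $y\equiv\mathbf E'S$.*

Let $\Gamma$ be proper and $f=v^{-|\Gamma|/2}$. Let $P$ be a Taylor polynomial of $f$ at $v=1$ of high degree. By Lemma 3.1(b) and (3.3), for every $l$ the quantity $\langle v^l,\Gamma\rangle$ equals $y_\Gamma$ plus a parameter of larger weight. Since $P(1)=1$, the same is true of $\langle P,\Gamma\rangle$. On the other hand, (3.6) and (3.8) give
$$\langle P,\Gamma\rangle\equiv\mathbf E'\sum_H(\mathcal D_{\Gamma,H}f)(\overline T,\hat\sigma^2)\,Y_H.$$
The sum belongs to $\mathcal S$ by the last assertion of Lemma 3.2. Since $y_\Gamma=O(n^{-k})$ for $w(\Gamma)\ge2k$, the claim follows by downward induction on the weight.

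*Step 2. Correction of the level.*

Let $I=[-z_\gamma-\delta,-z_\gamma+\delta]$. Choose a smooth distribution function $\Psi$ concentrated on $I$, with positive density in the interior of $I$, such that $\mathbf E\,\Psi(\xi)=\gamma$. This is possible because $\Phi(z_\gamma-\delta)<\gamma<\Phi(z_\gamma+\delta)$.

As in expansions by Stein's method [2], put
$$u(t)=e^{t^2/2}\int_t^\infty(\Psi(s)-\gamma)e^{-s^2/2}\,ds,\qquad f=v^{-1/2}u(t/\sqrt v).$$
On each side of $I$ the function $u$ is a multiple of Mills' ratio, so it is bounded together with all its derivatives. Also $tf-v\,\partial_tf=\Psi(t/\sqrt v)-\gamma$. Apply (3.7) to a polynomial matching $f$ to high order, and use (3.8) on both sides. We get
$$\mathbf E'\Psi(\overline T/\hat\sigma)-\gamma=\mathbf E'S_0+n^{-1}y_1+O(n^{-k}),$$
where $y_1$ is a parameter and $S_0\in\mathcal S$ involves only diagrams of positive weight.

Step 1 gives successively $y_i=\mathbf E'S_i+n^{-1}y_{i+1}+O(n^{-k})$ with $S_i\in\mathcal S$. Parameters are bounded. Writing out $-\sum_{i<k}n^{-i}S_i$, we obtain
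$$\mathbf E'\Big(\Psi(\overline T/\hat\sigma)+\sum_\nu u_\nu(\overline T/\hat\sigma)\,\hat Y_\nu\Big)=\gamma+O(n^{-k}),\qquad \hat Y_\nu=c_\nu\hat\sigma^{-|H_\nu|}Y_{H_\nu}.\tag{3.9}$$
For each $\nu$, either $w(H_\nu)\ge1$ or $c_\nu=O(n^{-1})$. Hence $\|c_\nu Y_{H_\nu}\|=O(\varepsilon)$ by Lemma 3.1.

A component of $H_\nu$ consisting of a single two-point edge contributes the factor $1/q$ to $\hat Y_\nu$, so we may remove it. Every other component has positive weight, and a connected proper diagram of weight $w$ has at most $w+2$ vertices. Thus the $H_\nu$ belong to a finite list that depends on $k$ but not on $K$.

*Step 3. Localization.*

Let $I'$ be the middle half of $I$. For $f=v^{-s/2}u(t/\sqrt v)$, the number $\mu_{ij}(f)$ is a linear function of the moments $\mathbf E\,\xi^lu(\xi)$, $l\le i+2j$. Monomials are linearly independent on $I'$. Hence any finite number of these moments can be reproduced by a smooth function supported in $I'$. By Lemma 3.3 we may assume in (3.9) that every $u_\nu$ is supported in $I'$.

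Define $\hat\Psi$ by (2.3) with
$$\lambda=\min\Big\{1,\ \min_{I'}\Psi'\Big/\sum_\nu|\hat Y_\nu|\sup|u_\nu'|\Big\},$$
and put $\hat\Psi=\Psi$ if $\hat\sigma=0$. Then $\hat\Psi$ is a continuous distribution function concentrated on $I$. Draw $-\zeta$ from it. The resulting limit is equivariant, $|\zeta-z_\gamma|\le\delta$, and for $\hat\sigma>0$
$$\mathbf P\{\theta\le\hat\theta\mid\mathbb X\}=\hat\Psi\big((\overline T-\theta)/\hat\sigma\big).\tag{3.10}$$
Outside an event of probability $O(n^{-2k})$ we have $|\hat\sigma^2-1|\le1/4$ and $|\hat Y_\nu|\le n^{-1/4}$ for all $\nu$. In that case $\lambda=1$ for large $n$. Now (3.9), (3.10), and the Cauchy–Schwarz inequality prove (2.2) for the truncated statistic.

*Step 4. Removal of the truncation.*

For the original $\varphi$, (2.1) and (3.1) give $\mathbf E(\varphi-F)^2=O(n^{-K})$, the expectation being over a random $n$-set. The set $\mathbb X$ has at most $m^k$ subsets of size $n$. Let $K\ge6k$. By Chebyshev's inequality, outside an event of probability $O(n^{-2k})$ all these subsets satisfy
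$$|\varphi(S)|\le n^{2k},\qquad|\varphi(S)-F(S)|\le n^{-K/4}.$$
The statistics $\overline T$, $\hat\sigma^2$, and $Y_{H_\nu}$ are polynomials in the values $\varphi(S)$, and the $H_\nu$ come from the list of Step 2. Therefore, outside both exceptional events, passing from $F$ to $\varphi$ changes $\overline T/\hat\sigma$ and the $\hat Y_\nu$ by $O(n^{A-K/4})$. Here $A$ depends only on $k$. We fix $K\ge\max\{6k,4(A+k)\}$. Then (3.10) changes by $O(n^{-k})$, and the theorem follows.

*Proof of Corollary 2.1.* Fix a large $n$ and use $N$ independent observations as the population. A simple random sample from it is, unconditionally, an independent sample. By the law of large numbers for $U$-statistics, as $N\to\infty$ the population mean of $\varphi$ tends to $\theta$, and (2.1) holds with $2M$ with probability tending to one.

Pass to a subsequence along which the bounded coefficients $c_\nu$ converge. For $\hat\sigma>0$, the right side of (3.10) is continuous in $\theta$, $q$, and the $c_\nu$. The proof above also gives $\mathbf P\{\hat\sigma=0\}=O(n^{-k})$. Dominated convergence yields (2.2).

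*Proof of Theorem 2.2.* We construct two laws for a random $\varphi$ under which the data have the same distribution.

For $0\le j\le k+1$, let $e_1,\dots,e_{N_j}$ be an orthonormal basis of the space of functions of the form $U_j$, with the constants for $j=0$. For $j\ge1$ we have $N_j=\binom Nj-\binom N{j-1}\ge N-1$. Put $R_j=N_j^{-1/2}\sum_\alpha\chi_{j\alpha}e_\alpha$, with independent standard normal $\chi_{j\alpha}$. By permutation invariance, the covariance of $R_j(S)$ and $R_j(S')$ is a function $\rho_j$ of $|S\setminus S'|$. By (3.2),
$$\sum_{l=0}^i(-1)^l\binom il\rho_j(l)=\frac{\prod_{l<i}(\lambda_j-\lambda_l)}{[n]_i[N-n]_i},\qquad\lambda_j=j(N-j+1).$$
Hence, for $l\le k$, $\rho_j(l)$ is a polynomial in $\lambda_j$ of degree at most $k$.

Let $b_0,\dots,b_{k+1}$ be the weights of the divided difference at $\lambda_0,\dots,\lambda_{k+1}$, normalized by $b_0=1$. They are bounded, because $\lambda_j/N\to j$, and
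$$\sum_jb_j\rho_j(l)=0,\qquad0\le l\le k.\tag{3.11}$$
For a large number $A$ put
$$\varphi^\pm=\sum_{j=0}^{k+1}s_j^\pm R_j,\qquad(s_j^\pm)^2=A\,\mathbb I_{j=0}+\mathbb I_{j=1}+n^{-k}(|b_j|\pm b_j).$$
Two $n$-subsets of $\mathbb X$ differ in at most $k$ units. By (3.11), the data have the same law under $\varphi^+$ and $\varphi^-$. So does $W=\hat\theta-\overline T$.

We check that $\varphi^\pm\in\mathcal T(r,M)$ with high probability. For $1\le i\le j$ let $\kappa^2=O(n^{-i})$ be the factor of $\mathb E\,U_j^2$ in (3.2). The function $\sum_\alpha(\mathbb D_ie_\alpha)^2$ is permutation invariant, so it is the constant $N_j\kappa^2$. Consequently, as a function of the sample, $\mathbb D_iR_j$ has $L^2$ norm $\kappa N_j^{-1/2}|\chi_j|$ and supremum at most $\kappa|\chi_j|$. Its $L^r$ norm is thus a Lipschitz function of $\chi_j$ with constant $\kappa N_j^{-1/r}$, and it has mean $O(\kappa)$.

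By Gaussian concentration, this norm is $O(n^{-i/2})$ outside an event of probability $o(n^{-k})$. Likewise $\sigma_T^2\ge|\chi_1|^2/N_1\ge1/2$ outside such an event. Finally, $\mathbb D_iR_j=0$ for $i>j$, and $n^{-k/2-i/2}\le n^{1/2-i}$ for $i\le k+1$. This gives (2.1) with a suitable $M$. Both averaged coverage probabilities therefore lie within $\Delta(\hat\theta)+o(n^{-k})$ of $\gamma$.

We now compute them. We have $\theta=s_0^\pm R_0$. Given $\mathbb X$, the Gaussian variables $\theta$, $\overline T-\theta$, and $(\varphi^\pm(S)-\overline T)_{S\subset\mathbb X}$ are independent, by symmetry. Let $a^\pm$ be the variance of $\overline T-\theta$. Then $a^\pm\to1$. Since the variance of $\overline T$ is the same in both cases, $a^--a^+=2n^{-k}$.

As $A\to\infty$ with $n$ fixed, the expected total variation distance between the conditional law of $\theta$ given the data and $N(\overline T,a^\pm)$ tends to zero. Choosing $A$ large, we obtain
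$$\big|\mathbf E\,\Phi(W/\sqrt{a^\pm})-\gamma\big|\le\Delta(\hat\theta)+o(n^{-k}).\tag{3.12}$$
We have $0\le W\le B\hat\sigma$ and $\mathbf E\,\hat\sigma^2=O(1)$. Choose a constant $B'$ with $\mathbf P\{W>B'\}\le(\gamma-1/2)/4$. We may assume that $\Delta(\hat\theta)\le(\gamma-1/2)/4$. Then (3.12) implies $\mathbf E\,W\mathbb I_{W\le B'}\ge c_1>0$, and hence
$$\mathbf E\,\Phi(W/\sqrt{a^+})-\mathbf E\,\Phi(W/\sqrt{a^-})\ge c_2n^{-k}\,\mathbf E\,W\mathbb I_{W\le B'}\ge c_1c_2\,n^{-k}.$$
Together with (3.12), this proves the theorem.

*Proof of Theorem 2.3.* Attach independent standard normal variables $\chi_x$ to the units, with population mean $\bar\chi$, and put $z_x=\varepsilon(\chi_x-\bar\chi)$. For $a=0,1$ let
$$\varphi_a(S)=\sum_{x\in S}z_x+a\varepsilon\Big(\Big(\sum_{x\in S}z_x\Big)^2+\sum_{x\in S}z_x^2\Big).$$
Here $\mathbb D_2T=2a\varepsilon(z_{X_1}-z_{X_{n+1}})(z_{X_2}-z_{X_{n+2}})$ and $\mathbb D_3T=0$. With probability $1-O(N^{-1})$, the $\chi_x$ have bounded empirical moment of order $2r$ and empirical variance at least $1/2$. In that case $\varphi_a\in\mathcal T(r,M)$ for a suitable $M$, by Hoeffding's comparison theorem [12] and Rosenthal's inequality.

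Put $\Lambda=\sum_{x\in\mathbb X}z_x$, $e_x=z_x-\Lambda/m$, and $R^2=\sum_{x\in\mathbb X}e_x^2$. Then
$$\varphi_a(\mathbb X\setminus\{x\})=\Lambda+a\varepsilon\Big(\Lambda^2+\sum_{y\in\mathbb X}z_y^2\Big)-(1+2a\varepsilon\Lambda)z_x.$$
When $1+2\varepsilon\Lambda>0$, both data sets are increasing affine images of $(-e_x)$. By equivariance we may use for both the same $\zeta$, generated from $\mathbb X$ and $(e_x)$. The variable $\Lambda$ is normal with variance $mq/n$ and is independent of $(R,\zeta)$.

Outside an event of probability $O(n^{-1})$ we have $|\Lambda|\le\log n$, both $R$ and $\sum_{\mathbb X}z_y^2$ equal $1+O(\varepsilon\log n)$, and $\theta=a\varepsilon(1+q+O(\varepsilon\log n))$. Since $\hat\sigma=(m/n)\sqrt q\,R\,(1+2a\varepsilon\Lambda)$, we then have
$$\hat\theta-\theta=\Lambda+\sqrt q\,R\zeta+a\varepsilon\big(\Lambda^2-q+2\sqrt q\,\zeta\Lambda\big)+O(\varepsilon^2\log^2n).$$
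The last two terms can affect the sign only if $\Lambda=-\sqrt q\,\zeta+O(\varepsilon\log^2n)$. Up to an error $O(\varepsilon^2\log^2n)$ in the threshold, coverage is therefore the event
$$\Lambda\ge-\sqrt q\,R\zeta+a\varepsilon q(1+\zeta^2).$$
The density of $\Lambda$ is bounded, and is bounded away from zero on bounded sets. Thus the averaged coverage probabilities for $a=0$ and $a=1$ differ by at least $c\varepsilon$, which proves the theorem.

### 3.3. Proofs of the lemmas

*Proof of Lemma 3.1.* (a) For proper $H$, Hölder's inequality and (3.5) give
$$y_H=O\Big(n^{|E(H)|}\prod_an^{1/2-d_a}\Big)=O(\varepsilon^{w(H)}).$$
A given set of $j$ units lies in $\mathbb V$ with probability $p_j=p^j$. It lies in $\mathbb X$ with probability $p_j=[m]_j/[N]_j=p^j(1+O(n^{-1}))$.

For a partition $\mathcal P$ of $E(H)$, let $H/\mathcal P$ be obtained by merging the edges of each block. Möbius inversion on the lattice of partitions gives, for either sample,
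$$\mathbf E\,Z_H=\sum_{\mathcal P}c_{\mathcal P}\,y_{H/\mathcal P},\qquad c_{\mathcal P}=p^{-|\mathcal P|}\sum_{\mathcal Q\text{ refines }\mathcal P}\mu(\mathcal Q,\mathcal P)\,p_{|\mathcal Q|}.\tag{3.13}$$
Partitions that merge two intersecting edges contribute zero. The $c_{\mathcal P}$ are bounded, and their values for the two samples differ by $O(n^{-1})$. Merging disjoint edges does not decrease the weight. Applying (3.13) to $H$ and to disjoint unions of an even number of copies of $H$ proves (a).

(b) Expanding $\nabla_{x(a)}F$ attaches $l\ge0$ one-point edges to $a$ and raises the weight by $l$. Similarly, the $l$-th term of $F$ has weight $l-1$. If $H$ is proper, every non-trivial merging raises the weight. For the Bernoulli sample, the partition into singletons has $c_{\mathcal P}=1$. This proves (b).

(c) Take $V=\mathbb X$ in (3.4). The terms with $I=\emptyset$ are those of $\nabla_xF(\mathbb X)$, each multiplied by $1+O(n^{-1})$. With $j=0$ this proves the assertion on $\overline T$. The other terms have coefficients $O(n^{-|I|})$.

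Substitute these expressions in $Y_H$, and remove all restrictions of the form "two labels differ" by inclusion–exclusion. This only identifies labels. Each resulting sum is some $Z_\Gamma(\mathbb X)$, multiplied by $m$ for each label that occurs in no kernel. Such a label belongs to an edge that has been placed in $I$ at each of its two or more vertices, so it comes with a factor $O(n^{-2})$. Thus every term in which some $I$ is non-empty has coefficient $O(n^{-1})$.

The bound for $\overline T-L$ follows from (a) and (b). In the same way, $\|\hat\sigma^2-q\sum_{\mathbb X}g_1^2\|=O(\varepsilon)$. The variable $q\sum_{\mathbb X}g_1^2$ has mean one by (3.3). Its deviation from the mean has norm $O(\varepsilon)$ by (3.5), Theorem 4 of [12], and Rosenthal's inequality.

*Proof of Lemma 3.2.* By Lemma 3.1, $\langle P,H\rangle=O(n^{-k})$ if $w(H)\ge2k$. Such terms will be discarded.

*Step 1. The basic relation.*

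For a set function $G$ and $B\subset V$ put $\nabla_BG(V)=\sum_{C\subset B}(-1)^{|C|}G(V\setminus C)$. For $G=F$ this agrees with the earlier notation. We use the identity
$$\mathbf E\sum_{B\subset\mathbb V}(-q)^{|B|}\,\nabla_BF(\mathbb V)\,\nabla_BG(\mathbb V)=\mathbf E\,F(\mathbb V)\;\mathbf E\,G(\mathbb V)=0.\tag{3.14}$$
It is a Bernoulli form of the alternating covariance expansions of Houdré and Pérez-Abreu [14] and of Houdré's iterated jackknife [13].

By linearity it suffices to check the first equality for $F(V)=\mathbb I_{A\subset V}$. The sum is then $\mathbb I_{A\subset V}\prod_{x\in A}(1-q\nabla_x)G(V)$, and the product averages $G$ over the inclusion of the units of $A$. Its expectation is $p^{|A|}\mathbf E\,G$, as required. The second equality holds because the kernels sum to zero.

Take $G=J_H$ with $H$ proper, temporarily allowing isolated vertices, each of which stands for a factor $F$. Let $B=\{y_1,\dots,y_j\}$. Deleting $y_i$ from $V$ applies $1-\nabla_{y_i}$ to the factor of every vertex, and inserts $1-\mathbb I_{x_e=y_i}$ for every edge $e$. Expand these products. The alternating sum defining $\nabla_BG$ retains the terms in which each $y_i$ acts on a non-empty set $A_i$ of vertices and edges. Hence (3.14) becomes
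$$\sum_{j\ge0}\frac{q^j}{j!}\sum_{A_1,\dots,A_j}(-1)^{|A_1|+\dots+|A_j|}\,\mathbf E\,J_{H^+}(\mathbb V)=0.\tag{3.15}$$
Here $H^+$ has one new vertex $b$ and $j$ new edges. The edge $e_i$ consists of $b$, the vertices in $A_i$, and the vertices of the edges in $A_i$. The edges in $A_i$ themselves are removed. A choice contributes zero, and is omitted, if a vertex would enter some $e_i$ twice or if an edge lies in two of the $A_i$.

Multiplying $G$ by $F^\alpha Q^\beta$ amounts to adding $\alpha$ isolated vertices and $\beta$ disjoint two-point edges to $H$, with a factor $q^\beta$. Group the terms of (3.15) by the numbers $i$ of these vertices and $l$ of these edges that are touched by the sets $A_1,\dots,A_j$. For $G=P(F,Q)J_H$, the untouched ones produce the polynomial $q^l\partial_t^i\partial_v^lP/(i!\,l!)$.

Thus (3.15) is a linear relation between $\langle tP,H\rangle$, which is the term $j=0$, and terms $\langle\partial_t^i\partial_v^lP,H^+\rangle$ with $H^+$ proper and $|H^+|=|H|+1+i+2l$. The sum of $|e|-1$ over the new edges is at most $w(H^+)+1$. So the terms of weight less than $2k$ form a finite list independent of $P$.

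For empty $H$, the only terms of weight zero are $\langle tP,\emptyset\rangle$ and $-\langle v\,\partial_tP,\emptyset\rangle$. The lemma is therefore proved once we establish (3.6) for hidden $\Gamma$, with only diagrams of positive weight on the right. The assertion on the exponents will follow from the vertex count above.

*Step 2. The rank of a hidden diagram.*

In a proper diagram $H$, call $b$ a *pendant at $a$* if all the edges containing $b$ equal $\{a,b\}$. Their number is its *multiplicity*. Let $H-a$ be obtained by deleting $a$ from all edges and then discarding one-point edges and isolated vertices. If there are $\pi$ pendants at $a$, and $\omega=w(H-a)$, then
$$w(H)=2d_a-1-\pi+\omega.\tag{3.16}$$
Indeed, the deletion removes $d_a-1$ from the weight at $a$ itself. It removes one more unit for each edge containing $a$, through its size or through the degree of its other vertex, except for the last edge of each pendant.

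Say that $H'$ *extends* $H$ if the edges of $H$ can be assigned to edges of $H'$ containing them, so that edges with the same image are disjoint. Then $w(H')\ge w(H)$, and $H'-c$ extends $H-c$ for every vertex $c$. Here $H-c=H$ if $c$ is not in $H$. Every $H^+$ in (3.15) extends $H$.

A hidden diagram has exactly one vertex $a$ of degree greater than $k$, since two would give weight at least $2k$. We call it the *centre*. At the centre, (3.16) shows that
$$\pi\ge\omega+2,\qquad\text{and}\qquad d_a=k+1\ \text{ if }\ \pi=\omega+2.\tag{3.17}$$
The *rank* of the diagram is the pair $(\omega,-\pi)$, ordered lexicographically. There are finitely many ranks, because $\pi\le d_a\le2k$. It is enough to express $\langle P,\Gamma\rangle$, for hidden $\Gamma$, through visible diagrams of positive weight and hidden diagrams of higher rank.

*Step 3. Removal of pendants.*

Let $\Gamma$ be hidden, with centre $a$ and characteristics $\omega,\pi$. Put $s=\lfloor(\pi-\omega)/2\rfloor\ge1$. Remove $s$ pendants at $a$ with the smallest multiplicities $i_1,\dots,i_s$, together with their edges, and call the result $\Gamma_0$. There remain
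$$\pi-s=\omega+\lceil(\pi-\omega)/2\rceil\ge\omega+1\tag{3.18}$$
pendants at $a$.

The degree $d$ of $a$ in $\Gamma_0$ is at least two. This is clear if $\pi-s\ge2$. Otherwise $\pi=2$ and $s=1$, so that $d\ge(k+1)/2>1$. This is where $k\ge2$ is used. By (3.16),
$$w(\Gamma_0)\ge d-1+\omega\ge\omega+1.\tag{3.19}$$
All the diagrams below extend $\Gamma_0$, and hence have positive weight.

For $j=(j_1,\dots,j_s)$, let $\Gamma(j)$ be $\Gamma_0$ with $s$ pendants of multiplicities $j_1,\dots,j_s$ attached at $a$. Multiplicity zero means an isolated vertex, that is, a factor $t$ in the polynomial. Put
$$A(j)=\langle P,\Gamma(j)\rangle\prod_{l=1}^s\frac{(-q)^{j_l}}{j_l!}.$$
Since $q$ is bounded away from zero, it suffices to express $A(i)$, where $i=(i_1,\dots,i_s)$.

Apply (3.15) with the $l$-th pendant in the role of the new vertex $b$. For fixed values of the other coordinates, it reads
$$\sum_{j_l\ge0}A(j)+\text{side terms}=0.\tag{3.20}$$
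In a side term, $b$ has an edge different from $\{a,b\}$. All sums are finite, because $F$ has degree at most $K$.

By inclusion–exclusion, $A(i)$ is an alternating sum of the $2^s$ box sums $\sum_{j\le u}A(j)$, where $u_l\in\{i_l-1,i_l\}$. If $d+\sum_lu_l\le k$, every diagram in the box is visible, and we keep that sum.

Otherwise we apply (3.20) in each coordinate in turn. Up to side terms, the box sum becomes $(-1)^s$ times the sum over those $j$ with $j_l>u_l$ for all $l$. For such $j$ the degree of $a$ is at least $k+1+s$. By (3.16),
$$w(\Gamma(j))\ge2(k+1+s)-1-\pi+\omega\ge2k,$$
so these terms are discarded. It remains to examine the hidden side terms.

*Step 4. The side terms.*

Let $H^+$ be a hidden side term, with centre $c$ and characteristics $\omega^+,\pi^+$. Recall that every new or altered edge of $H^+$ contains $b$.

If $c=a$, then $\omega^+\ge w(\Gamma_0-a)=\omega$. No new pendant at $a$ has appeared, and $b$ is not one. So $\pi^+<\pi$, and the rank is higher.

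If $c$ is not in $\Gamma_0$, then $\omega^+\ge w(\Gamma_0)>\omega$ by (3.19), and again the rank is higher.

Suppose finally that $c$ lies in $\Gamma_0$ and $c\ne a$. Let $\pi_c$ be the number of pendants at $c$ in $\Gamma_0$. Apart from $b$, every pendant at $c$ in $H^+$ is one of these. By (3.17),
$$\omega^++2\le\pi^+\le\pi_c+1.\tag{3.21}$$
We distinguish two cases.

(i) The vertex $c$ is a pendant at $a$ in $\Gamma_0$. Its only neighbour is $a$, so $\pi_c\le1$. Hence equality holds throughout (3.21), and $a$ is a pendant at $c$. Thus $a$ and $c$ form a component of $\Gamma_0$, and $\pi-s=1$.

(ii) The vertex $c$ is not a pendant at $a$. Since $a$ has a pendant, $a$ is not a pendant at $c$ either. Let $d_c'$ be the degree of $c$ in $\Gamma_0-a$, and $d_a'$ the degree of $a$ in $\Gamma_0-c$. By (3.18),
$$\pi_c\le d_c'\le\omega+1\le\pi-s\le d_a'\le w(\Gamma_0-c)+1\le\omega^++1.$$
Comparison with (3.21) shows that equality holds throughout both chains. Therefore each of $a$ and $c$ carries $\omega+1$ pendants of multiplicity one in $\Gamma_0$, and all their other edges equal $\{a,c\}$.

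In both cases $\Gamma_0$ has an automorphism interchanging $a$ and $c$, and $b$ is a pendant at $c$ in $H^+$. Moreover, $\pi^+=\omega^++2$, and equality in (3.18) gives $\pi=\omega+2$ and $s=1$. By (3.17) both centres have degree $k+1$, so $b$ has multiplicity $i_1$ in $H^+$.

Consequently $H^+$ is isomorphic to $\Gamma$. It enters (3.20) with the polynomial $P$ and the coefficient $(-q)^{i_1}/i_1!$, so this side term equals $A(i_1)$. In the present situation Step 3 uses (3.20) exactly once, in the form
$$A(i_1)=-\sum_{j\ne i_1}A(j)-\text{side terms}.$$
Moving the exceptional terms to the left multiplies $A(i_1)$ by a positive integer, by which we divide. All remaining hidden terms have higher rank. The lemma is proved.

*Proof of Lemma 3.3.* Expand $f$ and $P$ by Taylor's formula at the point $(L,1)$, with remainders of order $2k$. By Lemma 3.1 and Hölder's inequality, the remainders contribute $O(n^{-k})$. In the other terms $\mathbf E'$ may be replaced by $\mathbf E$ at the same cost. It therefore suffices to prove that
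$$\mathbf E\,(f_1-f_2)(L)\,Z_\Gamma(\mathbb X)=O(n^{-k}).\tag{3.22}$$
Here $\Gamma$ belongs to a finite list independent of $h$, and $f_2$ is a polynomial. The function $f_1$ and all its derivatives are $O((1+|t|)^{d'})$, with $d'=d+2k$. Finally, $\mathbf E\,f_1^{(j)}(\xi)=\mathbf E\,f_2^{(j)}(\xi)$ for $j\le h'=h-2k$.

Put $\eta=n^{-2/5}$, and let $\mathcal A$ be the event that $|g_1|\le\eta$ on $\mathbb X$. Its complement has probability $O(n^{1-r/10})$, so for large $r$ we may insert $\mathbb I_{\mathcal A}$ in (3.22). By Hölder's inequality,
$$\sum_{x\in\mathcal X^{E(\Gamma)}}\mathbf P\{x\subset\mathbb X\}\prod_a|g_{d_a}(x(a))|=O(n^{|E(\Gamma)|}).$$
Let $\mathbf E_x$ denote expectation given $\mathcal A$ and $x\subset\mathbb X$. We need only show that, uniformly in $x$,
$$\mathbf E_x(f_1-f_2)(L)=O(n^{-k-|E(\Gamma)|}).\tag{3.23}$$

Under this conditioning, $L$ is a bounded number of fixed terms plus the total of a simple random sample. All terms are bounded by $\eta$. The population has lost the entries of $x$ and a fraction $O(n^{-r/10})$ of its units. By (3.3) and (3.5), $L$ has conditional mean $O(\eta)$ and conditional variance $1+O(\eta)$.

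We bound its cumulants by means of a zero-free region, in the spirit of [16]. An elementary symmetric polynomial does not vanish when all its arguments $w_i$ lie in the open right half-plane. To see this, apply the Gauss–Lucas theorem to the derivatives of $\prod_i(z+w_i)$ at $z=0$.

Hence $\psi(z)=\mathbf E_xe^{zL}$ has no zeros in $|z|\le1/\eta$, and $\operatorname{Re}\log\psi\le m$ there. By Carathéodory's inequality, the $j$-th Taylor coefficient of $\log\psi$ is at most $2m\eta^j$ in absolute value. Put $R=n^{1/15}$, so that $m(\eta R)^3=O(1)$. Using the mean and variance for $j=1,2$, we find that $\log\psi(z)-z^2/2$ is bounded on $|z|\le R$. Therefore
$$\psi(z)=e^{z^2/2}\sum_{j\ge0}\beta_jz^j,\qquad|\beta_j|\le CR^{-j}.\tag{3.24}$$
For the polynomial $f_2$ this gives the finite expansion $\mathbf E_xf_2(L)=\sum_j\beta_j\mathbf E\,f_2^{(j)}(\xi)$.

Since $|L|\le m\eta\le n$, we may cut $f_1$ off smoothly outside $[-n,n]$. This changes its Gaussian integrals by exponentially small amounts. Its Fourier transform is then $O(n^{d'+1}(1+|s|)^{-A})$ for every fixed $A$. Apply Fourier inversion, using (3.24) for $|s|\le R/2$ and $|\psi(is)|\le1$ elsewhere. We obtain
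$$\mathbf E_xf_1(L)=\sum_{j\le h'}\beta_j\,\mathbf E\,f_1^{(j)}(\xi)+O(n^{d'+1}R^{-h'-1}).$$
The left side of (3.23) is thus $O(n^{d'+1}R^{-h'-1})$. Taking $h$ large completes the proof.
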